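# Optimal Extractors Against Blockwise p-Tampering with Unknown Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Austrin et al. [2] and Mahloujifar and Mahmoody [11] considered an online virus that may overwrite each bit, respectively each block, of a random tape with independent probability $p$. Such a virus gains advantage $\Omega(p)$ against every extractor and every encryption scheme, and the attack of [11] works however the tape is cut into blocks. We ask whether a *defense* can be equally indifferent to the blocks. Hashing is not such a defense: for every constant $p>0$, a suitable partition gives the virus almost full control of an output bit of a random oracle.

We construct an efficient deterministic function from $5m$ bits to $m$ bits, independent of $p$, whose output is $O(p)$-close to uniform under every blockwise $p$-tampering attack. The virus may be computationally unbounded and may choose each block length adaptively. So the $\Omega(p)$ attacks on extractors and public-key encryption are optimal. More generally, the least error in extracting $m$ bits from $N$ is $\Theta(\min\{1,pN/(N-m)\})$ whenever $N-m\ge C\lg^3N$. For a fixed partition, small $p$ and long outputs, not knowing the partition multiplies the optimal worst-case error by a factor between $3/2$ and $2$.

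## 1 Introduction

This paper is about defending algorithms against tampering with their randomness. In the $p$-tampering model of Austrin et al. [2], a virus reads the state of a device and watches its random tape being generated. Each bit is handed to the virus with independent probability $p$. They showed that this suffices to break encryption, commitments and zero knowledge with advantage $\Omega(p)$. Mahloujifar and Mahmoody [11] extended the attacks to tapes generated in blocks. Their attack needs no advance knowledge of the partition, and the block lengths may be revealed only while it runs.

**Defending without knowing the blocks.** The honest algorithm has at least as much reason to be ignorant of the partition. It receives a string of bits, while the units in which those bits were exposed depend on buffers and scheduling that it does not see, and that the virus may influence. This suggests the following question.

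> *Can one deterministic function turn a $p$-tampered tape into arbitrarily many bits that are jointly $O(p)$-close to uniform, whatever the blocks are?*

For one output bit this is trivial: output the first bit of the tape. Reading $\kappa$ bits in this way, say to seed a pseudorandom generator, only guarantees error $\kappa p$. If the partition is known, one can output a long block, or apply standard block-source extraction to one bit from each block.

An unknown partition creates a new difficulty. Blocks of very different lengths can give the virus many independent chances, any one of which decides the output. Against a random oracle on $N$ bits it gets about $\lg^*N$ such chances (Proposition 2). One might therefore expect that, with a well chosen partition, the advantage in [11] can be raised to $1-o(1)$. We show that it cannot.

### 1.1 Our Results

We let the virus choose the partition *during* the attack. It announces the length of each block after seeing all earlier blocks, and then learns whether it may overwrite that block.

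**Theorem 1 (Informally stated).** *For all large $m$ there is an efficient function $G_m:\{0,1\}^{5m}\to\{0,1\}^m$ whose output is $45p$-close to uniform, for every $p$ and every such virus. If $N-m\ge C\lg^3N$, the optimal error for extracting $m$ bits from $N$ bits is $\Theta(\min\{1,pN/(N-m)\})$, and it is attained efficiently.*

The formal statement is Theorem 3. There is no additive error term, so on an untampered tape the output is exactly uniform.

**Cryptographic primitives.** Passing the randomness of any scheme through $G_m$ limits the virus to advantage $O(p)$ per tampered tape (Corollary 1). In particular, the attacks of [2,11] on public-key encryption are optimal up to a constant factor. Neither unbounded computation nor control over the partition can improve them.

**The price of an unknown partition.** When the partition is fixed before the attack, as in the product setting of [11], we can say more about the constant.

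**Theorem 2 (Informally stated).** *For small $p$ and long outputs, the optimal error on the worst partition is $(1+o(1))p$ if the extractor knows the partition. If it does not, the optimal error lies between $(3/2-o(1))p$ and $(2+o(1))p$.*

The formal statement is Theorem 4. We do not determine the exact constant.

### 1.2 Ideas Behind Our Extractor

**A first attempt.** Block-source extraction [13] works from right to left. The last few bits seed an extractor applied to a longer, earlier window. Its output seeds an extractor on a still earlier window, and so on. But each window could be a single block, which is lost with probability $p$. The error then grows with the number of stages.

One could try to hide the windows by first selecting a random location on the tape. We use this for Theorem 2. It does not help against adaptive lengths, because the virus sees the location and then aligns its blocks with the windows.

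**Zooming in.** Instead, we choose the location with bits generated *after* it. We can afford only a short seed at first, so we determine the location gradually. Each stage spends part of its seed on the next digits of a point $\theta$ of the tape. It reads a few bits at geometrically spaced distances to the right of $\theta$, and uses the rest of the seed to hash them into a longer seed. Later stages read closer to $\theta$, and so earlier in time.

**Why do the errors not add up?** Call a stage *failed* if one tampered block contains two of the positions that it reads. A stage that does not fail sees essentially bitwise tampering, and its hashing error is $p$ times an exponentially decreasing quantity. If any stage fails, geometric spacing forces $\theta$ to lie within seven block lengths of a tampered block. This is *one* event for all stages, and for a random $\theta$ it has probability $O(p)$. The estimate is the covering bound familiar from the Hardy–Littlewood maximal inequality.

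The digits of $\theta$ are produced by the very stages whose failure we are bounding. A hybrid argument that keeps only the earlier part of the history removes this circularity.

### 1.3 Further Related Work and Models

The works [10,12] strengthen the biasing attacks of [11], and Bentov et al. [3] prove an $\Omega(p)$ bound for resettable sources. These works concern a single bit or a real-valued output.

Bitwise $p$-tampered tapes are Santha–Vazirani sources [16]. The closest positive results that we know are the condensers of Doron et al. [6] for such sources and their Chor–Goldreich generalizations, and the constructions of [1,4] for online symbol-fixing sources. All of them are given the block length. The extractors of [4] also need most symbols to be entirely good. No fixed choice of long symbols ensures this in our setting, since the virus may tamper bitwise.

Using part of a source to select positions in the same source appears in [8,4]. Our hashing lemma is a form of the leftover hash lemma [9]. The random choice of scale and location in Sect. 5.3 resembles that of Drucker [7]. The attack in Proposition 2 is in the spirit of the $\lg^*$ lower bound of Sanghvi and Vadhan [15].

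## 2 Preliminaries

We write $\lg$ for the binary logarithm, $U_m$ for the uniform distribution on $\{0,1\}^m$, and $\mathsf{SD}$ for statistical distance. A function is *balanced* if it maps the uniform distribution to the uniform distribution. Positions on a tape are numbered from $0$.

**Lemma 1 (Hashing along lines).** *Let $\mathbb F$ be a field of size $Q$, and let $u:\mathbb F^2\to[\alpha,\beta]$ have average $\mu$. Let $\bar u(k,z)$ be its average on the line $\{(w,w'):w+kw'=z\}$. Then*
$$\mathbb E_{k,z}|\bar u(k,z)-\mu|\le\frac{\beta-\alpha}{2\sqrt Q}.$$

*Proof.* Put $v=u-\mu$. Each point lies on $Q+1$ lines, and two distinct points share exactly one line. Hence
$$\sum_{\text{lines }\ell}\Big(\sum_{x\in\ell}v(x)\Big)^2=Q\sum_xv(x)^2+\Big(\sum_xv(x)\Big)^2=Q^3\,\mathrm{Var}[u].$$
The lines in the statement contribute $Q^4\,\mathbb E(\bar u-\mu)^2$ to this sum. Now use Cauchy–Schwarz and $\mathrm{Var}[u]\le(\beta-\alpha)^2/4$. ∎

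We use one external result, due to Raz, Reingold and Vadhan [14] (see also [5] for linearity). For all $k\le n$ and $\varepsilon>0$ there is an efficient seeded function $\mathsf{Ext}$ on $n$ bits, with seed length $d=O(\lg^3(n/\varepsilon))$ and output length $k-O(d)$, which is $\mathbb F_2$-linear for each seed. It satisfies $\mathbb E_s\,\mathsf{SD}(\mathsf{Ext}(X,s),U)\le\varepsilon$ for every $X$ of min-entropy at least $k$.

**Lemma 2.** *There is a constant $c$ such that the following holds with $d(n)=\lceil c\lg^3n\rceil$ and $\varepsilon=1/(1000n)$. For $0<t<n-d(n)$ there is an efficient balanced function*
$$\mathsf{Ext}_{n,t}:\{0,1\}^n\times\{0,1\}^{d(n)}\to\{0,1\}^{n-t-d(n)}$$
*such that $\mathsf{Ext}_{n,t}(X,U_{d(n)})$ is $\varepsilon$-close to uniform whenever $X$ has min-entropy at least $n-t-\lg(1/\varepsilon)$.*

*Proof.* Take the extractor above with error $\varepsilon/2$, pad its seed and truncate its output. A seed whose linear map is not surjective gives distance at least $1/2$ on every source. Replacing each such map by a surjective one at most doubles the average distance. ∎

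## 3 Tampering with Unknown Blocks: Definitions and Main Results

**Definition 1 ($p$-tampered tapes).** A *virus* is a stateful, randomized, computationally unbounded algorithm. It generates a tape $Y\in\{0,1\}^N$ from left to right by repeating the following steps.

1. The virus announces the length of the next block.
2. An independent coin declares the block *tampered* with probability $p$.
3. A tampered block is written by the virus. Any other block is filled with fresh uniform bits. The virus sees the coin and the block.

**Definition 2 (Error).** For $f:\{0,1\}^N\to\{0,1\}^m$, let $\mathrm{err}_p(f)$ be the maximum of $\mathsf{SD}(f(Y),U_m)$ over all viruses. We write $\mathrm{err}^\Pi_p(f)$ if the virus must follow a fixed partition $\Pi$ into intervals, and $\mathrm{err}^{\rm bit}_p(f)$ if $\Pi$ consists of single bits. We put $\mathrm{err}^{\rm fix}_p(f)=\max_\Pi\mathrm{err}^\Pi_p(f)$.

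For a fixed partition, these tapes are the $p$-tampering variations of uniform blocks from [11]. A virus may write uniform bits, so varying tampering probabilities below $p$ are also covered. By convexity, we may assume in upper bounds that the virus is deterministic.

The *history* $H_t$ consists of $Y_{<t}$ together with the lengths and coins of the blocks that meet positions below $t$. In particular, it records where the current block ends.

**Proposition 1.** *The following hold for every virus.*

(a) *Each position is tampered with probability $p$. For a fixed set $P$ of positions $\ge t$, the pair $(H_t,Y_P)$ is $p|P|$-close to $H_t\times U_{|P|}$.*

(b) *Condition on $H_t$ and let $t'\ge t$. Unless $t-1$ and $t'$ lie in one tampered block, each bit $b$ satisfies*
$$\Pr[t'\text{ is untampered and }Y_{t'}=b]\ge\tfrac{1-p}2,\qquad \Pr[Y_{t'}=b]\le\tfrac{1+p}2 .$$

(c) *Condition on a history $H_t$ in which $t-1$ and $t$ do not lie in one tampered block. For every set $P$ of positions $\ge t$, the string $Y_P$ is a $p$-tampered tape. If the original partition is fixed, $Y_P$ follows the induced partition.*

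*Proof.* A block's coin is tossed after its length is announced. This gives the first assertion of (a). For the second, fill untampered positions from a uniform string $Z$ sampled in advance. Then $Z_P$ is independent of $H_t$, and $\Pr[Y_P\ne Z_P]\le p|P|$.

In (b), either $t'$ lies in the current untampered block, or the coin of its block has yet to be tossed. Both cases give the first inequality. The second follows by applying the first to $1-b$.

For (c), a new virus simulates the old one. It announces the nonempty intersections of the blocks with $P$, and samples all other coins and honest bits itself. It leaves the remainder of the current block uniform. ∎

### 3.1 Main Results

**Theorem 3 (Adaptive block lengths).** *There is a constant $C$ for which the following hold for all $p\in[0,1]$. The functions in Parts 1 and 2 do not depend on $p$.*

1. **(Linear length)** *For all large $m$ there is a polynomial-time $G_m$, from at most $5m$ bits to $m$ bits, with $\mathrm{err}_p(G_m)\le45p$.*
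2. **(High rate)** *If $1\le m<N$ and $N-m\ge C\lg^3N$, there is a polynomial-time $f:\{0,1\}^N\to\{0,1\}^m$ with $\mathrm{err}_p(f)\le49pN/(N-m)$.*
3. **(Optimality)** *If $1\le m<N$, every $f:\{0,1\}^N\to\{0,1\}^m$ satisfies*
$$\mathrm{err}^{\rm fix}_p(f)=\Omega\Big(\min\Big\{1,\frac{pN}{N-m+\lg N}\Big\}\Big).$$

**Theorem 4 (Fixed partitions).** *The following hold for all large $m$ and all $p$, for functions with $m$ output bits. Implied constants are absolute, and $o(1)$ refers to $m\to\infty$.*

1. **(Known partition)** *For every partition $\Pi$ of at least $5m^2$ positions, some $f$ has $\mathrm{err}^\Pi_p(f)\le p+O(p^2)$. If $\Pi$ is one block, every $f$ has $\mathrm{err}^\Pi_p(f)\ge p(1-2^{-m})$.*
2. **(Unknown partition)** *Some polynomial-time $f$ on $m^{1+o(1)}$ bits, independent of $p$, has $\mathrm{err}^{\rm fix}_p(f)\le(2+o(1))p+O(p^2)$.*
3. **(Separation)** *Every $f$, of any input length, has $\mathrm{err}^{\rm fix}_p(f)\ge(3p-p^2)/2-(m+2)2^{-m/2}$.*

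The next proposition shows that the extractor must be chosen with care. Given $k$, put $L_0=0$ and $L_j=L_{j-1}+2^{L_{j-1}}+k$, so that $\lg^*L_k\le k+\lg^*k+O(1)$.

**Proposition 2 (Hashing fails).** *Let $N\ge L_k$. Let $F:\{0,1\}^N\to\{0,1\}$ be a random function such that, for each prefix $x$ of length $N-L_k$, the values $F(x,\cdot)$ are independent uniform bits. For some fixed partition, a virus making $2^{L_k}$ queries to $F$ achieves*
$$\Pr[F(Y)=1]\ge1-(1-p)^k-e^{-2^k}.$$

For a random oracle, $N$ queries allow $k=(1-o(1))\lg^*N$. The proposition also applies to $F=h\circ f$, where $h$ is a random Boolean function and $f$ is injective on the last $L_k$ bits for each prefix. Every such $f$ thus has error at least $1/2-(1-p)^k-e^{-2^k}$.

The general sources of [11] also allow a block whose length depends on *its own* content. Definition 1 excludes this, and it must.

**Proposition 3.** *Suppose that a block ends just after each $1$, or at the end of the tape. Then for every $f:\{0,1\}^N\to\{0,1\}^m$ with $N\ge m$, a $p$-tampering virus achieves error at least $1-(1-p/2)^{\lfloor m/2\rfloor}-2^{-m/2}$.*

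The upper bounds are proved in Sect. 5 and the attacks in Sect. 6.

## 4 Applications to Cryptographic Primitives

Let $A$ be an algorithm using $m$ random bits, padded so that $m$ is large. Define $A'(x;Y)=A(x;G_m(Y))$. On an untampered tape, $A'$ and $A$ have identical output distributions.

**Corollary 1.** *Consider a security experiment in which at most $q$ calls to $A'$ receive $p$-tampered tapes. The virus may read the entire state, but it affects the experiment only by writing these tapes, and the tapes are used only by $A'$. Then the probability of every outcome event is within $45qp$ of its probability in the untampered experiment with $A$.*

*Proof.* Conditioned on everything before a call, including all secrets and the state of the virus, $G_m(Y)$ is $45p$-close to uniform. Couple it with a fresh uniform string, and take a union bound over the calls. ∎

Take $A$ to be the encryption algorithm of a CPA-secure public-key scheme, and let the virus tamper with the encryption of the challenge. The resulting advantage is $O(p)$ plus a negligible term. This matches the $\Omega(p)$ attacks of [2,11].

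## 5 Extracting from p-Tampered Tapes

### 5.1 Adaptive Lengths: Proving Theorem 3, Parts 1 and 2

Our basic extractor has a very short output. We lengthen it afterwards in a constant number of steps.

**Construction 1 (Zooming extractor).** Fix $J\ge j_0\ge4$ and a balanced function $g:\{0,1\}^{n_0}\to\{0,1\}^{3j_0+1}$. Put $\lambda_J=2$. For $j_0\le j<J$, put
$$\lambda_j=2^{j+1}\lambda_{j+1},\qquad D_j=\big\{\,i\cdot2^{e-1}\lambda_{j+1}:\ i\in\{4,5,6,7\},\ 0\le e<j\,\big\}.$$
Let $\lambda=\lambda_{j_0}$. The function $\mathsf{Zoom}$ has $2\lambda+n_0$ input bits. It sets $\theta_{j_0}=0$ and obtains $s_{j_0}$ by applying $g$ to the last $n_0$ bits. For $j=j_0,\dots,J-1$, it runs the following *stage $j$*.

1. Parse the $3j+1$ bits of $s_j$ as an integer $0\le a_j<2^{j+1}$ and a key $k_j\in\mathbb F_{4^j}$.
2. Set $\theta_{j+1}=\theta_j+a_j\lambda_{j+1}$.
3. Read the $4j$ positions $\theta_{j+1}+D_j$ as a pair $W_j=(w,w')\in\mathbb F_{4^j}^2$.
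4. Let $s_{j+1}$ be the first $3j+4$ of the $4j$ bits of $(k_j,\,w+k_jw')$.

The output is $s_J$.

Define
$$\eta_j=2^{-j-2}\big((4j+2)\,1.13^j+2j(j+1)\big).$$
We have $\sum_{j\ge4}(4j+2)\,0.565^j<6$ and $\sum_{j\ge4}2j(j+1)2^{-j}=8$. Hence $\sum_{j\ge4}\eta_j<4$.

**Claim 1.** *We have $\mathrm{err}_p(\mathsf{Zoom})\le(n_0+20)p$. If $p\le1/33$, then also*
$$\mathrm{err}^{\rm bit}_p(\mathsf{Zoom})\le\mathrm{err}^{\rm bit}_p(g)+p\sum_{j\ge j_0}\eta_j .$$

We postpone the proof to Sect. 5.2 and first derive the theorem.

**Lemma 3 (Lengthening the output).** *Let $f$ have $d(n)$ output bits, and put $F(x,y)=\mathsf{Ext}_{n,t}(x,f(y))$. Let $E_1$ be the event that positions $n-1$ and $n$ lie in one tampered block. Let $E_2$ be the event that more than $t$ of the first $n$ positions are tampered. Then*
$$\mathsf{SD}(F(Y),U)\le\mathrm{err}_p(f)+\Pr[E_1]+\Pr[E_2]+p/1000.$$
*For a fixed partition, the error of $f$ may be taken with respect to the induced partition. In all cases, $\mathrm{err}_p(F)\le\mathrm{err}_p(f)+2p+pn/t$.*

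*Proof.* Let $W=Y_{<n}$. By Proposition 1(c), the pair $(W,f(Y_{\ge n}))$ is within $\mathrm{err}_p(f)+\Pr[E_1]$ of $W\times U_{d(n)}$. It remains to analyze an independent uniform seed. Put $q=(1-p)^n$ and
$$\nu(w)=\Pr[W=w\text{ and not }E_2]-q2^{-n}.$$
Proposition 1(b) gives $\nu\ge0$. Its total mass satisfies $|\nu|\le1-q\le pn$.

Fix $w$ and consider the coin sequences, for the blocks meeting the first $n$ positions, that are consistent with $W=w$. Each block length is determined by $w$ and the earlier coins. So these sequences form a prefix-free set, and their probabilities as coin sequences sum to at most $1$. A sequence of probability $\rho$ that tampers with $T$ of the $n$ positions contributes $\rho2^{T-n}$ to $\Pr[W=w]$. The sequence with no tampering has $\rho\ge q$ and $T=0$. Therefore
$$\nu(w)\le(1-q)2^{t-n}\le pn\,2^{t-n}.$$

If $|\nu|>\varepsilon pn$, then $\nu/|\nu|$ has the min-entropy required by Lemma 2, so $\nu$ contributes at most $\varepsilon|\nu|\le\varepsilon pn$ to the error. Otherwise it contributes at most $|\nu|\le\varepsilon pn$. Here $\varepsilon pn=p/1000$. The uniform component $qU_n$ contributes nothing, because $\mathsf{Ext}_{n,t}$ is balanced. The remaining mass is $\Pr[E_2]$.

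Finally, $\Pr[E_1]\le p$, and Markov's inequality gives $\Pr[E_2]\le pn/t$. ∎

*Proof of Theorem 3, Parts 1 and 2.* Put $r_0=m$ and $r_{i+1}=d(4r_i)$, so $r_3=O((\lg\lg\lg m)^3)$. Start with $\mathsf{Zoom}$, taking $j_0=4$, $g$ the identity on $13$ bits, and the least $J$ that gives at least $r_3$ output bits. Truncate to $r_3$ bits. The error is at most $33p$, and the input length is $2^{O(J^2)}=(\lg m)^{o(1)}$.

For $i=2,1,0$, apply Lemma 3 with $n=4r_i$ and $t=2r_i$, and truncate to $r_i$ bits. This is possible because $2r_i-d(4r_i)\ge r_i$ for large $m$. Each step adds at most $4p$ to the error. The resulting function $G_m$ has error at most $45p$ and input length $4m+O(\lg^3m)\le5m$.

For Part 2, choose $C$ so that the hypothesis forces $N$ to be large and $N-m\ge12r$, where $r=d(N)$. Apply Lemma 3 with
$$n=N-5r,\qquad t=N-m-6r\ge(N-m)/2,$$
taking the seed from $G_r$. There are $n-t-d(n)\ge m$ output bits. The error is at most $47p+2pN/(N-m)\le49pN/(N-m)$. ∎

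### 5.2 Analyzing the Zooming Extractor: Proving Claim 1

Since $n_0\ge13$, we may assume $p\le1/33$. Fix a deterministic virus.

**Geometry.** We have $D_j\subseteq[2\lambda_{j+1},\lambda_j)$, and any $x<x'$ in $D_j$ satisfy $x\le7(x'-x)$. Put $\tau_j=\theta_j+2\lambda_j$. Since $\theta_{j+1}<\theta_j+\lambda_j$, stage $j$ reads only positions in $[\tau_{j+1},\tau_j)$.

**Real and ideal states.** Stage $j$ *fails* if a tampered block contains two positions read at that stage. Define
$$X_j=\begin{cases}\bot&\text{if a stage before $j$ fails,}\\ (\theta_j,s_j,H_{\tau_j})&\text{otherwise.}\end{cases}$$
The triple determines the bits read at stage $j$, whether that stage fails, and $H_{\tau_{j+1}}$. Thus $X_{j+1}=\Phi_j(X_j)$ for a deterministic map $\Phi_j$ with $\Phi_j(\bot)=\bot$.

In the *ideal run*, the tape is generated in the same way. However, all seeds $s^*_j=(a_j^*,k_j^*)$ are uniform, mutually independent, and independent of the generation of the tape. We define $\theta^*_j$, $\tau_j^*$, the positions read, failure, and $X^*_j$ from these seeds.

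**Claim 2 (One stage).** $\mathsf{SD}(\Phi_j(X_j^*),X^*_{j+1})\le p\eta_j$.

*Proof.* Let $A$ be the event that none of the ideal stages $j_0,\dots,j$ fails. Outside $A$, both states are $\bot$. On $A$ they differ only in the seed, which is a truncation of $(k^*_j,w+k^*_jw')$ in the first state and uniform in the second.

Condition on $a^*_{j_0},\dots,a^*_j$. This fixes $\tau=\tau^*_{j+1}$ and the positions read in these stages, and it does not affect the law of the tape. Condition also on $H_\tau$. With $n=4j$, define the conditional density
$$u(x)=2^n\Pr[A\text{ and }W_j=x],\qquad x\in\mathbb F_{4^j}^2 .$$
Its average is $\Pr[A]$. The key $k_j^*$ is independent of $A$ and $W_j$. So, by Lemma 1, the conditional distance between the two states is at most
$$\tfrac12\,\mathbb E_{k,z}\big|\bar u(k,z)-\Pr[A]\big|\le2^{-j-2}(\max u-\min u).\tag{1}$$

To bound $u$ from above, reveal the history up to each position of stage $j$ in increasing order. On $A$, no two of these positions lie in one tampered block. By Proposition 1(b), each position after the first meets this requirement and takes its prescribed value with conditional probability at most $(1+p)/2$. The same bound holds for the first position if $\tau-1$ is untampered. Hence $u\le2(1+p)^n$ always, and $u\le(1+p)^n$ if $\tau-1$ is untampered.

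To bound $u$ from below, suppose that $\tau-1$ is untampered. Stages $j_0,\dots,j$ read $K\le2j(j+1)$ positions in total, all of them at least $\tau$. If they are all untampered, then $A$ holds. Applying Proposition 1(b) to them in increasing order gives $u\ge(1-p)^K\ge1-pK$.

Position $\tau-1$ is tampered with probability $p$. Averaging over $H_\tau$, we get
$$\mathbb E[\max u-\min u]\le(1+p)^n-1+pK+2p(1+p)^n\le p\big((n+2)(1+p)^n+K\big).$$
Combine this with (1) and $(1+p)^4\le1.13$. ∎

**Claim 3 (All failures together).** $\Pr[X^*_J=\bot]\le16p$.

*Proof.* Let $\theta$ be $\theta^*_J$ plus an independent uniform bit. Then $\theta$ is uniform on $\{0,\dots,\lambda-1\}$ and independent of the generation of the tape. For every $j$, it lies in $[\theta^*_{j+1},\theta^*_{j+1}+\lambda_{j+1})$.

Intersect all blocks with $[0,2\lambda)$. Suppose that stage $j$ fails because a tampered block $[\alpha,\beta]$ of length $\ell$ contains $\theta^*_{j+1}+x$ and $\theta^*_{j+1}+x'$, where $x<x'$ are in $D_j$. Then $x\le7(x'-x)<7\ell$, and so
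$$\alpha-7\ell<\theta^*_{j+1}\le\theta<\theta^*_{j+1}+x\le\beta.$$
Thus any failure puts $\theta$ in the union of the intervals $(\alpha-7\ell,\beta]$ over all tampered blocks. This union does not depend on the seeds. Its size is at most eight times the number of tampered positions, so its expected size is at most $16p\lambda$. ∎

*Proof of Claim 1.* Since $g$ is balanced, Proposition 1(a) gives $\mathsf{SD}(X_{j_0},X^*_{j_0})\le n_0p$. Applying $\Phi_j$ cannot increase distance. By Claim 2 and induction,
$$\mathsf{SD}(X_J,X^*_J)\le n_0p+p\sum_{j\ge j_0}\eta_j\le(n_0+4)p.$$
Let $S$ be a set of outputs of density $\mu$. The seed $s^*_J$ is independent of the ideal failures, so Claim 3 gives
$$\Pr[s_J\in S]\ge\Pr[X_J\ne\bot,\ s_J\in S]\ge(1-16p)\mu-(n_0+4)p\ge\mu-(n_0+20)p.$$
This holds for every $S$, which proves the first assertion.

Under bitwise tampering no stage can fail. Moreover, Proposition 1(c) bounds the initial distance by $\mathrm{err}^{\rm bit}_p(g)$. The same argument then proves the second assertion. ∎

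### 5.3 Fixed Partitions: Proving Theorem 4, Parts 1 and 2

We first make bitwise tampering no more harmful, to first order, than tampering with one long block.

**Lemma 4.** *For every $h$ there are an $n$ and a balanced $g:\{0,1\}^n\to\{0,1\}^h$ with $\mathrm{err}_p^{\rm bit}(g)\le0.97p+n^2p^2$ for all $p$.*

*Proof.* For $S\subseteq\{0,1\}^h$, let $\pi(v)$ be the probability that $g$ maps a uniform completion of the prefix $v$ into $S$. Put
$$I(g,S)=\sum_{i=0}^{n-1}\mathbb E_{v\leftarrow U_i}\frac{|\pi(v0)-\pi(v1)|}2 .$$
At a prefix $v$, the virus raises the expectation of $\pi$ by at most $p|\pi(v0)-\pi(v1)|/2$. Every prefix of $Y$ is $np$-close to uniform. Hence, for balanced $g$,
$$\mathrm{err}^{\rm bit}_p(g)\le p\max_SI(g,S)+n^2p^2.$$

Choose $g$ uniformly among all functions, and fix $S$. For $|v|=i$ and $b=2^{n-i-1}$, the quantity $b(\pi(v0)-\pi(v1))$ is a sum of $b$ independent symmetric variables in $\{-1,0,1\}$. Each is nonzero with probability at most $1/2$. The mean absolute value of a simple random walk is nondecreasing in its length, so the worst case is probability $1/2$. In that case the mean absolute value of the sum is
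$$\mathbb E|\mathrm{Bin}(2b,\tfrac12)-b|=b\binom{2b}{b}4^{-b}\le\sqrt{b/\pi},$$
where here and in the next display $\pi=3.14\ldots$ is the usual constant. Therefore
$$\mathbb E_gI(g,S)\le\frac1{2\sqrt\pi\,(1-2^{-1/2})}<0.964.$$

Changing one value of $g$ changes $I$ by at most $n2^{-n}$. By the Efron–Stein inequality, $\mathrm{Var}[I]\le n^22^{-n}$. The number of sets $S$ is independent of $n$, so $\max_SI<0.965$ with probability tending to $1$.

Also with probability tending to $1$, we can balance $g$ by changing at most $n2^{n/2}$ values. This changes every $I(g,S)$ by $o(1)$. ∎

Choose a constant $j_0\ge4$ with $\sum_{j\ge j_0}\eta_j\le0.01$, and take $g$ from Lemma 4 with $h=3j_0+1$. Let $G'_m$ be constructed like $G_m$, using these $j_0$ and $g$. As before, $G'_m$ is efficient, has at most $5m$ input bits, and satisfies $\mathrm{err}_p(G'_m)=O(p)$. In particular, it is balanced.

Divide its input into *segments*. Each of the three windows of length $4r_i$ is cut into four equal segments, and each input bit of $\mathsf{Zoom}$ is a segment. Every segment has length at most $m$. Their number $M$ tends to infinity and is $(\lg m)^{o(1)}$.

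**Claim 4.** *If no block of $\Pi$ meets two segments, then $\mathrm{err}^\Pi_p(G'_m)\le p+O(p^2)$.*

*Proof.* We may assume $p\le1/33$. By Claim 1 and Lemma 4, $\mathsf{Zoom}$ has error at most $0.98p+O(p^2)$. In each of the three applications of Lemma 3, the event $E_1$ is impossible.

Consider a window of length $4r$. Its blocks have length at most $r$. If $E_2$ occurs, more than $2r^2$ ordered pairs of positions in the window lie in distinct tampered blocks. The expected number of such pairs is at most $16r^2p^2$, so $\Pr[E_2]\le8p^2$. The total error is thus at most $0.983p+O(p^2)$. ∎

*Proof of Theorem 4, Part 1.* If some block has at least $m$ bits, output $m$ of them. Otherwise there are at least $5m$ blocks. Apply $G'_m$ to bits taken from distinct blocks, and use Proposition 1(c) and Claim 4.

For the lower bound, the virus forces the most likely output. That output then has probability at least $p+(1-p)2^{-m}$. ∎

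*Proof of Theorem 4, Part 2.* Let $R$ be the least power of two that is at least $M^2$. Put $\delta_i=2mR^i$ for $0\le i<R$, and let $L$ be the least power of two that is at least $M\delta_{R-1}$. Since $R=(\lg m)^{o(1)}$, we have $L=m^{1+o(1)}$.

The tape consists of a short header followed by a region of $2L$ positions. Apply $G_{\lg(RL)}$ to the header to select integers $0\le i<R$ and $0\le x<L$. Evaluate $G'_m$, reading its $a$-th segment from offset $x+a\delta_i$ of the region, for $0\le a<M$.

Fix a partition, and intersect its blocks with the region. Call $(i,x)$ *bad* if some block meets two of the placed segments but does not contain all of them. Such a block is longer than $mR^i$, contains some point $x+a\delta_i$, and has an endpoint in $[x,x+M\delta_i)$. For uniform $(i,x)$ we bound two cases.

- The length lies in $(mR^i,mR^{i+1}]$. These ranges are disjoint for different $i$, and the total length of all blocks is $2L$. So for each $a$, the point $x+a\delta_i$ lies in such a block with probability at most $2/R$. This case has probability at most $2M/R$.
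- The length exceeds $mR^{i+1}=R\delta_i/2$. There are at most $4L/(R\delta_i)$ such blocks. Each of their endpoints lies in $[x,x+M\delta_i)$ with probability at most $M\delta_i/L$. This case has probability at most $8M/R$.

A uniform pair is therefore bad with probability at most $10/M$.

At a cost of $p$ in error, condition on the block containing the last header bit being untampered. The header is still a $p$-tampered tape, so the selected pair is bad with probability at most $10/M+O(p)$.

Now condition on the history of the header and apply Proposition 1(c). For a bad pair, the error is $O(p)$. For any other pair, either one block contains all segments and the error is at most $p$, or Claim 4 applies. The total error is at most
$$p+\big(p+O(p^2)\big)+O(p)\big(10/M+O(p)\big)=(2+o(1))p+O(p^2).\qquad∎$$

## 6 Attacks That Exploit the Partition

*Proof of Theorem 3, Part 3.* Put $\ell=N-m+\lceil\lg N\rceil+1$ and $n=\max\{1,\lfloor N/\ell\rfloor\}$. Use $n$ blocks, each of length at least $\min\{\ell,N\}$. The virus writes zeros in every tampered block.

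Let $S$ be the image under $f$ of the strings that have an all-zero block. If $\ell\le N$, then $|S|\le n2^{N-\ell}\le2^{m-1}$. Otherwise $|S|=1\le2^{m-1}$. With $q=1-(1-p)^n$ and $\beta=\Pr[f(U_N)\in S]$, we have
$$\Pr[f(Y)\in S]=q+(1-q)\beta.$$

Let $e=\mathrm{err}^{\rm fix}_p(f)$. Both $f(Y)$ and $f(U_N)$ are $e$-close to uniform, so $2e\ge q(1-\beta)$ and $\beta\le1/2+e$. Either $e>1/4$, or these inequalities give $e\ge q/8$. Finally, $q=\Omega(\min\{1,pn\})$ and $n\ge N/(2\ell)$. ∎

*Proof of Theorem 4, Part 3.* For a prefix $v$, let $\mathrm{Im}(v)$ be the set of outputs on its completions. Let $w$ be a shortest prefix with $|\mathrm{Im}(w)|\le2^{m/2}$. Form $S$ by adding each point of $\{0,1\}^m$ to $\mathrm{Im}(w)$ independently with probability $m2^{-m/2}$. The expected density of $S$ is at most $(m+1)2^{-m/2}$.

Suppose that $|w|\ge2$, and let $v$ be $w$ without its last bit. Use two blocks, the first of length $|v|$. If the first block is tampered, the virus writes $v$. If the second is tampered, it steers the output into $S$ whenever this is possible.

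The first block is independent of $S$, and by the minimality of $w$ it leaves more than $2^{m/2}$ possible outputs. So a tampered second block succeeds with probability at least $1-e^{-m}$. If only the first block is tampered, the tape starts with $w$ with probability $1/2$. Hence
$$\mathbb E_S\Pr[f(Y)\in S]\ge p(1-e^{-m})+p(1-p)/2.$$

If $|w|\le1$, use one block and let the virus write a completion of $w$. This succeeds with probability at least $p+(1-p)/2$, which implies the same bound. In both cases, subtracting the expected density of $S$ proves the result. ∎

*Proof of Proposition 2.* Leave the first $N-L_k$ bits uniform. Cut the remainder into blocks numbered $k,\dots,1$, where block $j$ has length $2^{L_{j-1}}+k$ and is followed by $L_{j-1}$ bits.

At the first of these blocks that is tampered, say block $j$, the virus looks for a value all of whose completions satisfy $F=1$. The preceding bits are independent of $F$. Each value works independently with probability $2^{-2^{L_{j-1}}}$, so the search fails with probability at most $e^{-2^k}$. The probability that none of the $k$ blocks is tampered is $(1-p)^k$. ∎

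*Proof of Proposition 3.* Let $r=\lfloor m/2\rfloor$. At its first opportunity, the virus writes the block of zeros that runs to the end of the tape. Each $1$ among the first $r$ bits gives it a new opportunity. So, except with probability at most $(1-p/2)^r$, the tape has the form $v0^{N-r}$. The images of these strings have density at most $2^{r-m}\le2^{-m/2}$. ∎

## 7 Open Questions

**The exact constant.** What is the optimal coefficient of $p$ for an unknown fixed partition? We have placed it in $[3/2,2]$. Is it strictly larger when the lengths are adaptive?

**Blocks that are not intervals.** Suppose that several devices, each corrupted with probability $p$, fill the tape in an unknown interleaving. Is error $O(p)$ still possible for arbitrarily long outputs? Claim 3 relies on the blocks being contiguous.
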